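# The admissible thresholds of a static relative-position trigger for second-order multi-agent consensus along a spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which thresholds can be used in a purely relative, position-only event trigger. The agents are of second order and share an unknown, globally Lipschitz force. The sensor of each follower monitors, without noise, its position relative to one parent in a spanning tree. It transmits when this signal differs from the last sample by $\sigma$ times the norm of that sample. For a linear protocol with a first-order filter, we prove that gains achieving leader-following consensus without Zeno behavior, for all forces with given positive Lipschitz bounds and all initial states, exist if and only if $1<\sigma<2$. In this range the convergence is exponential and the gains do not depend on the graph. After any fixed positive time, the inter-event times have a lower bound independent of the initial state. For scalar agents, no deterministic, causal, locally bounded controller enlarges the range. An adaptive gain gives asymptotic consensus when the Lipschitz bounds are unknown.

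## 1. Introduction

In a multi-agent system (MAS), an event-triggered mechanism (ETM) saves transmissions by sending a measurement only when the previous one has become too inaccurate. The simplest rule suited to exact convergence compares the sampling error with a fixed fraction of the signal. Tabuada [2] showed that this rule has positive inter-event times when the whole state is measured. It was carried over to consensus in [3, 4].

The situation changes when only a position is measured. The position error can cross zero at nonzero speed, the threshold then vanishes, and the events accumulate. This Zeno behavior was pointed out by Donkers and Heemels [5], and for consensus by Sun et al. [7]. Borgers and Heemels [6] showed that relative rules also lose their minimum inter-event time under arbitrarily small disturbances.

The known remedies add something to the trigger. A constant term in the threshold gives convergence to a neighborhood [5], and remains in use in recent work [8, 9]. Exact convergence is obtained with a threshold that decays in time [10, 11], an enforced waiting time [12], a timer combined with a dynamic variable [13], or thresholds reduced on command from the controller [14].

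Li, Qiu and Zhao [1] proposed a position-only ETM for second-order Lipschitz agents that has neither an offset nor a waiting time. Their threshold is a multiple of a disagreement formed from *held* follower positions. The multiplier is adapted online and is not confined to small values. This raises a question: for which values of the multiplier can such a rule give both consensus and separated events? For small multipliers it matters little whether the threshold is scaled by the held value or by the current one. Above one it matters a great deal, because the region in which no event occurs then contains the origin.

To our knowledge, this range has not been used to exclude Zeno behavior. We show that the rule of [1], which holds absolute positions, can be Zeno for every multiplier when the leader moves. We therefore apply it to the position relative to one parent, with a constant multiplier $\sigma$. For a single follower and a leader at rest, the two rules agree. The contributions are as follows.

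a) For the filter protocol of [1] with constant gains along a spanning tree, the admissible thresholds are exactly $1<\sigma<2$. Inside this range, gains independent of the graph give exponential consensus. For scalar agents, the exclusion of all other thresholds holds for every deterministic, causal, locally bounded controller.

b) For $\sigma>1$, the inter-event times after any fixed positive time are bounded below uniformly in the initial state. None of the additions in [5, 8–14] is needed. The same holds for every linear time-invariant loop whose output is sampled by this rule, with no stability or observability assumption.

c) For $1<\sigma<2$, an adaptive gain removes the need to know the Lipschitz constants. Every solution then reaches consensus and has a positive minimum inter-event time.

There is a price. As in edge-event schemes [15], the sensor monitors a relative position, and the events are its transmissions to the controller. Our monitoring is continuous, whereas the followers in [1] only exchange broadcasts. Each follower also uses just one neighbor, and Remark 4 shows that a Laplacian sum cannot in general be used instead.

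Throughout, $\|\cdot\|$ is the Euclidean norm, $L^1$ means integrable on $[0,\infty)$, and $\inf\emptyset=\infty$. Differential relations hold almost everywhere.

## 2. Preliminaries

### 2.1. Some supporting lemmas

Let $y$ be a continuous signal in $\mathbb R^n$ and let $\sigma>0$. The sampling rule is

$$
t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ \|y(t)-\hat y(t_k)\|\ge\sigma\|\hat y(t_k)\|\},\tag{1}
$$

where $\hat y(t)=y(t_k)$ on $[t_k,t_{k+1})$. There is one exception: if $y(0)=0$, the first held value is an arbitrary nonzero vector. The instants $t_k$ with $k\ge1$ are the *events*. The signal is *Zeno* if infinitely many $t_k$, counted with repetition, lie in a bounded interval.

Write $r=\|\hat y\|$. If $\sigma>1$, induction shows that $r>0$, that $t_{k+1}>t_k$, and that equality holds in (1) at each event. Hence

$$
\|y\|\le(1+\sigma)r,\qquad(\sigma-1)\,r(t_k)\le r(t_{k+1})\le(\sigma+1)\,r(t_k).\tag{2}
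$$

Let $m\ge1$. We say that $y$ *heads an $(m,L)$-chain* on an interval if there are locally absolutely continuous functions $z_0=y,z_1,\dots,z_m$ such that, with $z_{m+1}=0$,

$$
\|\dot z_j-z_{j+1}\|\le L\Big(r+\sum_{l\le j}\|z_l\|\Big),\qquad 0\le j\le m.\tag{3}
$$

The first lemma says that the held value cannot collapse in a short time, however many events occur. Its proof borrows the idea behind the Newton polygon: outside boundedly many ranges of scales, a polynomial is dominated by one monomial.

**Lemma 1.** *Let $\sigma>1$. There are $\delta\in(0,1]$ and $C\ge1$, depending only on $\sigma,m,L$, with the following property. Suppose that $y$ heads an $(m,L)$-chain on $J=[a,b]$, where $0<b-a\le\delta$, and that finitely many events occur up to time $b$. Then*

1. *$(b-a)^j\|z_j(t)\|\le C\max_J r$ for $t\in J$ and $0\le j\le m$;*
2. *$\max_J r\le C\,r(b)$.*

*Proof.* For $0<h\le b-a$ and $\theta\in[0,1]$, put

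$$
\zeta_j(\theta)=h^jz_j(b-h\theta),\qquad \chi_j=\frac{(-1)^jz_j(b)}{j!},\qquad \pi(\theta)=\sum_{j=0}^m\chi_jh^j\theta^j,
$$

and let $M(h)=\max_j\|\chi_j\|h^j$ and $R(h)=\max_{[b-h,b]}r$. Since $h\le1$, (3) gives

$$
\|\zeta_j'+\zeta_{j+1}\|\le Lh\Big(R+\sum_l\|\zeta_l\|\Big).
$$

The solution of $\zeta_j'=-\zeta_{j+1}$ with the same initial values has first component $\pi$. Gronwall's inequality therefore gives

$$
\|\zeta_j\|\le C_0(M+R),\qquad \|\zeta_0-\pi\|\le C_0h(M+R).
$$

By equivalence of norms on polynomials of degree at most $m$, we may also assume $M\le C_0\max_{[0,1]}\|\pi\|$. With (2), this yields $M\le C_0(1+\sigma)R+C_0^2h(M+R)$. So for $\delta\le1/(2C_0^2)$ there is $C_1\ge1$, independent of $\delta$, such that

$$
M(h)\le C_1R(h),\qquad\|\zeta_j\|\le C_1R(h),\qquad\|\zeta_0-\pi\|\le C_1hR(h).\tag{4}
$$

Taking $h=b-a$ proves part 1.

If $\sigma\ge2$, then $r$ is nondecreasing and part 2 is immediate. Assume therefore that $\mu=\sigma-1\in(0,1)$. Choose $\eta\in(0,1)$ and decrease $\delta$ so that $C_1(\delta+m\eta)\le\mu/4$.

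Call an event $s\in J$ a *record* if $J$ contains a later event and $r(s)>r(t)$ for every later event $t\in J$. List the records backwards as $s_1>\dots>s_K$. Put $R_0=r(b)$, $R_k=r(s_k)$ and $h_k=b-s_k$. Then $R(h_k)=R_k$, and the largest value of $r$ at an event in $(s_k,b]$ is $R_{k-1}$. By (2),

$$
R_k\le R_{k-1}/\mu,\qquad \max_Jr\le R_K/\mu.\tag{5}
$$

Take $h=h_k$. Since $\|\zeta_0(1)\|=R_k$, (4) gives

$$
M(h_k)/C_1\le R_k\le2(m+1)M(h_k).\tag{6}
$$

Suppose that only one index $j$ satisfies $\|\chi_j\|h^j>\eta M(h)$. Then (4) gives $\|\zeta_0(\theta)-\chi_jh^j\theta^j\|\le\mu R_k/4$ on $[0,1]$. Setting $\theta=1$ shows that $\|\chi_j\|h^j\le(1+\mu/4)R_k$. Consequently

$$
\|\zeta_0(\theta)-\zeta_0(1)\|\le(1+3\mu/4)R_k<\sigma R_k\qquad(0\le\theta\le1).
$$

Thus no event occurs in $(s_k,b]$, contrary to the definition of a record.

We can therefore assign to each record a pair $j<l$ for which both terms exceed $\eta M(h_k)$. In particular,

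$$
\eta<h_k^{\,l-j}\|\chi_l\|/\|\chi_j\|<1/\eta .
$$

If records $k<k'$ have the same pair, then $h_{k'}/h_k\le\eta^{-2}$, so $M(h_{k'})\le\eta^{-2m}M(h_k)$. By (6), $R_{k'}\le C_2R_k$ with $C_2=2(m+1)C_1\eta^{-2m}$.

Now pass from index $0$ to index $1$, then to the largest index with the same pair, then to the next index, and so on. No pair is used twice, so (5) gives

$$
R_K\le(C_2/\mu)^{m(m+1)/2}R_0.
$$

The second inequality in (5) completes the proof. ∎

**Lemma 2.** *Let $\sigma>1$.*

1. *If $t_k\uparrow t^*<\infty$, then $y$ does not head a chain on any interval $[a,t^*)$.*
2. *Suppose that $y$ is not Zeno. Let $T>T_0\ge0$, and let the points of $S\subset(T_0,\infty)$ be at least $\tau_0>0$ apart. Suppose that $y$ heads an $(m,L)$-chain on each component of $[T_0,\infty)\setminus S$, and that $z=(z_0,\dots,z_m)$ has one-sided limits with $\|z(s^+)\|\le L\|z(s^-)\|$ for $s\in S$. Then*

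$$
\|\dot y\|\le C'r\ \text{ on }[T,\infty),\qquad t_{k+1}-t_k\ge\sigma/C'\ \text{ whenever }t_k\ge T,\tag{7}
$$

*where $C'$ depends only on $\sigma,m,L,\tau_0$ and $T-T_0$.*

*Proof.* For part 1, suppose that such a chain exists. We may assume $t^*-a\le\delta$. Since $r(t)\le\max\{r(a),\max_{[a,t]}\|y\|\}$, Gronwall's inequality bounds $z$, $r$ and $\dot y$ on $[a,t^*)$. Lemma 1 gives $r\ge r(a)/C$ there. Between consecutive events, $y$ thus moves by at least $\sigma r(a)/C$ at bounded speed. This contradicts $t_k\uparrow t^*$.

For part 2, let $h=\min\{\delta,\tau_0/2,T-T_0\}$ and $t\ge T$. The set $S$ cuts $[t-h,t]$ into at most two pieces. Part 2 of Lemma 1, applied to the closure of each piece, gives $r\le C^2r(t)$ on $[t-h,t]$.

One piece has length at least $h/2$. On it, part 1 of Lemma 1 gives $\|z_j\|\le(2/h)^mC^3r(t)$. The jump bound and Gronwall's inequality carry this estimate forward to time $t$, at the cost of a constant factor. Inequality (3) with $j=0$ now gives $\|\dot y\|\le C'r$. Integration gives $\sigma r(t_k)\le C'r(t_k)(t_{k+1}-t_k)$. ∎

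**Corollary 1.** *Let $\dot\xi=A\xi+B\hat y$ and $y=G\xi$, where $A,B,G$ are arbitrary constant matrices and $y$ is sampled by (1) with $\sigma>1$. Then no solution is Zeno. For each $T>0$ there is $\tau>0$, independent of the initial state, such that $t_{k+1}-t_k\ge\tau$ whenever $t_k\ge T$.*

*Proof.* Take $m=\dim\xi$ and $z_j=GA^j\xi$. The Cayley–Hamilton theorem gives (3). Apply Lemma 2 with $S=\emptyset$. ∎

The state $\xi$ may include a dynamic controller and generators of constant or sinusoidal disturbances. The bound $\tau$ is then independent of the disturbance amplitudes. This contrasts with the behavior of the rules examined in [6].

### 2.2. Graph theory

The leader is vertex $0$ and the followers are $1,\dots,N$. An edge $(j,i)$ means that $i$ can hear $j$ and can sense its position relative to $j$. We assume that every follower is reachable from the leader. This includes the connected undirected graphs with an informed follower considered in [1].

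Fix a spanning tree rooted at the leader. Let $p(i)$ be the parent of $i$ and $D_i$ its depth. No global information is needed to choose the tree. For example, the leader sends a token, and each follower adopts the first sender it hears and forwards the token once.

### 2.3. Problem formulation

The agents obey

$$
\dot x_i=v_i,\qquad\dot v_i=f(t,x_i,v_i)+u_i,\qquad i=0,\dots,N,\tag{8}
$$

with $x_i,v_i\in\mathbb R^n$ and $u_0=0$. The function $f$ is unknown.

**Assumption 1.** The function $f$ is measurable in $t$, and $f(\cdot,0,0)$ is locally integrable. For given constants $\rho>0$ and $\varsigma\ge0$,

$$
\|f(t,x,v)-f(t,x',v')\|\le\rho\|x-x'\|+\varsigma\|v-v'\|.
$$

**Definition 1.** Consensus is reached if $x_i-x_0\to0$ and $v_i-v_0\to0$ for all $i$. A threshold $\sigma$ is *admissible* if some constant gains in protocol (10) below give consensus without Zeno behavior for every $f$ satisfying Assumption 1 and every initial state.

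## 3. Main results

### 3.1. The event-triggered module

The sensor of follower $i$ applies (1) to

$$
y_i=x_i-x_{p(i)}.
$$

We write $t_k^i$, $\hat y_i$ and $r_i$ for the resulting quantities. The sensor stores only its last sample. It uses no clock, velocity or model.

For $N=n=1$, the rule of [1] fires when

$$
|x_1(t)-x_1(t_k)|\ge k_1\sqrt{|d_1(t)|}\;|x_1(t_k)-x_0(t)|,\tag{9}
$$

where $k_1$ is the weight of the leader and $d_1$ is the adaptive threshold. If the leader is at rest and $d_1$ is frozen, this is (1) with $\sigma=k_1\sqrt{|d_1|}$. For a moving leader, no choice of $d_1$ excludes Zeno behavior.

**Proposition 1.** *Suppose that $x_1$ is strictly increasing on $[0,t^*]$, that $x_0<x_1$ on $[0,t^*)$, and that $x_0(t^*)=x_1(t^*)$, where $t^*>0$. Then, for any function $d_1$, rule (9) produces infinitely many events before $t^*$.*

*Proof.* If $t_k<t^*$, then $x_0(t_k)<x_1(t_k)<x_0(t^*)$. The right side of (9) therefore vanishes somewhere in $(t_k,t^*)$, so $t_{k+1}<t^*$. ∎

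Section 4 shows that this obstruction arises with the parameters of [1].

**Remark 1.** For $n=1$ and $\sigma>1$, rule (1) gives $\hat y(t_{k+1})=(1\pm\sigma)\hat y(t_k)$. After initialization each event needs one bit, as in level-crossing sampling [16].

### 3.2. The consensus control module

We use the filter protocol of [1], with its coupling gain absorbed into $\alpha_i$:

$$
u_i=-\alpha_i(\hat y_i+w_i),\qquad\dot w_i=-\gamma_iw_i-\beta_i\hat y_i,\qquad\alpha_i,\beta_i,\gamma_i>0.\tag{10}
$$

With $p=p(i)$, the error dynamics are

$$
\ddot y_i=u_i-u_p+F_i,\qquad\|F_i\|\le\rho\|y_i\|+\varsigma\|\dot y_i\|.\tag{11}
$$

These equations form a chain. Suppose that $p\ne0$ and the gains are constant. Between the events of $p$,

$$
\dot u_p+\gamma_pu_p=-\alpha_p(\gamma_p-\beta_p)\hat y_p.
$$

Define

$$
z_0=y_i,\quad z_1=\dot y_i,\quad z_2=-\alpha_iw_i-u_p,\quad z_3=-\dot u_p-\gamma_iu_p,\quad z_4=\gamma_i\alpha_p(\gamma_p-\beta_p)\hat y_p .
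$$

Between the events of $p$, we obtain

$$
\begin{aligned}
\dot z_0&=z_1, & \dot z_1&=z_2-\alpha_i\hat y_i+F_i, & \dot z_2&=z_3-\gamma_iz_2+\alpha_i\beta_i\hat y_i,\\
\dot z_3&=z_4-\gamma_pz_3, & \dot z_4&=0.
\end{aligned}\tag{12}
$$

Thus $y_i$ heads a $(4,L)$-chain, where $L$ depends only on $\rho,\varsigma$ and the gains. If $p=0$, the same holds at all times with $z_3=z_4=0$.

For $1<\sigma<2$, we choose the gains in terms of one parameter $\ell$:

$$
\varepsilon=\frac{2-\sigma}{400},\qquad\alpha_i=\frac{\ell^2}{\varepsilon},\qquad\gamma_i=\frac{\ell}{\varepsilon},\qquad\beta_i=(1-\varepsilon^2)\gamma_i.\tag{13}
$$

Put $\ell_*=\max\{1,\sqrt\rho/\varepsilon,\varsigma/\varepsilon^2\}$ and $Z_i=\|\hat y_i\|+\|w_i\|+\|\dot y_i\|/\ell$.

**Remark 2.** The sampling error may exceed the signal, so it cannot be treated as a small perturbation. Instead, (13) makes the loop imitate $\dot y=-\ell\hat y$. In that system each event multiplies the sample by $1-\sigma$. The sample steps across the origin when $\sigma>1$ and shrinks when $\sigma<2$.

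### 3.3. Consensus analysis

We first estimate the response of one follower to its parent.

**Lemma 3.** *Let $1<\sigma<2$ and let Assumption 1 hold. Suppose that on $[t_*,t]$ follower $i$ has finitely many events and uses (13) with $\ell\ge\ell_*$. Then, with $\nu=\varepsilon\ell/2$,*

$$
Z_i(t)\le\Gamma e^{-\nu(t-t_*)}Z_i(t_*)+\Gamma\int_{t_*}^te^{-\nu(t-t')}\|u_p(t')\|\,dt',\tag{14}
$$

*where $\Gamma$ depends only on $\sigma$.*

*Proof.* Drop the index $i$. Use the scaled time $s=\ell(t'-t_*)\in[0,\bar s]$, where $\bar s=\ell(t-t_*)$, and denote $d/ds$ by a prime. Put $\psi=-w/(1-\varepsilon^2)$ and $g=u_p/\ell^2$. Equations (10) and (11) become

$$
\varepsilon\psi'=\hat y-\psi,\qquad y''=-\psi'-\varepsilon\psi+\Phi-g,\qquad\|\Phi\|\le\varepsilon^2(\|y\|+\|y'\|).
$$

With $P=y'+\psi$ and $Q=P-\varepsilon y$, this gives

$$
y'=-\hat y+P+\varepsilon\psi',\qquad Q'=-\varepsilon Q-\varepsilon^2y+\Phi-g.\tag{15}
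$$

Define

$$
\langle\phi\rangle=\sup_{0\le s\le\bar s}e^{\varepsilon s/2}\|\phi(s)\|,\qquad\Lambda=Z(t_*)+\int_0^{\bar s}e^{\varepsilon s/2}\|g\|\,ds,
$$

and let $c$ denote absolute constants. By (2) and the filter equation, $\langle y\rangle\le3\langle r\rangle$ and $\langle\psi\rangle\le2\langle r\rangle+c\Lambda$. Variation of constants gives

$$
\langle Q\rangle\le2\varepsilon\big(2\langle y\rangle+\langle P\rangle+\langle\psi\rangle\big)+c\Lambda.
$$

Hence $\langle P\rangle\le19\varepsilon\langle r\rangle+2\varepsilon\langle P\rangle+c\Lambda$, and so

$$
\langle P\rangle\le20\varepsilon\langle r\rangle+c\Lambda.\tag{16}
$$

Fix $s$, let $W=[\max\{0,s-10\},s]$, and put $\Theta=5\max_W\|P\|+2\varepsilon\max_W\|\psi\|$. Suppose that $[a,b]\subset W$, that $b-a\le5$, and that $\hat y$ is constant on $[a,b)$. Then (15) gives

$$
y(b)-y(a)=-(b-a)\hat y(a)+E,\qquad\|E\|\le\Theta.
$$

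This has two consequences.

(A) Suppose $b-a=5$. Since $\|y(b)-y(a)\|\le2\sigma r(a)\le4r(a)$, we get $r(a)\le\Theta$.

(B) Suppose $a$ and $b$ are consecutive events. Since $\|y(b)-y(a)\|=\sigma r(a)$, we get $|b-a-\sigma|\,r(a)\le\Theta$. Also $y(b)=(1-(b-a))\hat y(a)+E$. Therefore $r(b)\le(\sigma-1)r(a)+2\Theta$.

We claim that

$$
r(s)\le(\sigma-1)\max_Wr+3\Theta+3r(0)\mathbf 1_{\{s\le10\}}.\tag{17}
$$

Let $b$ be the last event in $(0,s]$, or $b=0$ if there is none. If $s-b\ge5$, apply (A) to $[s-5,s]$. If $s-b<5$ and $b=0$, then $r(s)=r(0)$. Otherwise, let $a$ be the last event in $(0,b)$, or $a=0$ if there is none. Three cases remain.

- If $b-a\ge5$, then (A) on $[b-5,b]$ and (2) give $r(s)\le3\Theta$.
- If $b-a<5$ and $a>0$, apply (B).
- If $b-a<5$ and $a=0$, then $s<10$ and $r(s)\le3r(0)$.

This proves (17). Multiply it by $e^{\varepsilon s/2}$, take the supremum and use (16):

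$$
\langle r\rangle\le e^{5\varepsilon}\big[(\sigma-1)\langle r\rangle+15\langle P\rangle+6\varepsilon\langle\psi\rangle\big]+c\Lambda\le e^{5\varepsilon}(\sigma-1+312\varepsilon)\langle r\rangle+c\Lambda.
$$

Since $\sigma-1=1-400\varepsilon$, the last coefficient of $\langle r\rangle$ is at most $e^{-83\varepsilon}<1$. Thus $\langle r\rangle$, $\langle\psi\rangle$ and $\langle y'\rangle$ are bounded by multiples of $\Lambda$ that depend only on $\sigma$. Returning to the original time and using $\ell\ge1$ gives (14). ∎

**Theorem 1.** *Let Assumption 1 hold and let $1<\sigma<2$. Suppose that all followers use (1), (10) and (13) with a common $\ell\ge\ell_*$. Then every solution exists for all time, is not Zeno, and satisfies*

$$
\|x_i(t)-x_0(t)\|+\|v_i(t)-v_0(t)\|\le C_i(1+t)^{D_i-1}e^{-\varepsilon\ell t/2}\max_jZ_j(0),
$$

*where $C_i$ depends only on $\sigma$, $\ell$ and $D_i$.*

*Proof.* We use induction on the depth. Between events the equations are globally Lipschitz, so the solution of follower $i$ can be continued unless its events accumulate at a finite time $t^*$. The parent has no event in some interval $[a,t^*)$. Hence (12) and part 1 of Lemma 2 exclude such an accumulation.

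Since $u_0=0$ and $\|u_j\|\le\alpha_jZ_j$, induction in (14) bounds $Z_i(t)$ by a constant times $(1+t)^{D_i-1}e^{-\nu t}\max_jZ_j(0)$. Finally, $\|y_j\|\le3Z_j$ and $\|\dot y_j\|\le\ell Z_j$. Summing along the path from the leader to $i$ gives the estimate. ∎

The next theorem gives a uniform inter-event time. It does not require stabilizing gains.

**Theorem 2.** *Let Assumption 1 hold and let $\sigma>1$. Use (10) with any constant positive gains such that $\beta_j\ne\gamma_j$ for all $j$. Then no solution is Zeno. For each follower $i$ and each $T>0$, there is $\tau_i(T)>0$ such that*

$$
t^i_{k+1}-t^i_k\ge\tau_i(T)\qquad\text{whenever }t_k^i\ge T.
$$

*The number $\tau_i(T)$ depends only on $T,\sigma,\rho,\varsigma$ and the gains on the path from the leader to $i$. In particular, it is independent of the initial state.*

*Proof.* Zeno behavior is excluded as in Theorem 1. If $p=0$, apply part 2 of Lemma 2 with $S=\emptyset$.

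Suppose that $p\ne0$ and that the claim holds for $p$. At an event $s$ of $p$, the functions $z_0,z_1$ are continuous, while $z_2,z_3,z_4$ jump by fixed multiples of the jump of $\hat y_p$. That jump has norm $\sigma\|\hat y_p(s^-)\|$. Because $\gamma_p\ne\beta_p$, this is a fixed multiple of $\|z_4(s^-)\|$. After enlarging $L$, we therefore have $\|z(s^+)\|\le L\|z(s^-)\|$. Apply part 2 of Lemma 2 with $T_0=T/2$, $\tau_0=\tau_p(T/2)$, and $S$ the set of events of $p$ after $T/2$. ∎

**Remark 3.** The restriction $T>0$ is necessary, since a small $y_i(0)$ and a large $\dot y_i(0)$ make the first interval arbitrarily short. Only finitely many events precede $T$, so each individual solution has a positive minimum inter-event time on $[0,\infty)$.

When $\rho$ and $\varsigma$ are unknown, we raise the gain in steps, a standard device in high-gain adaptive control [17]. Follower $i$ uses (13) with $\ell=\ell_i(t)$, where

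$$
\dot\kappa_i=\|\hat y_i\|,\qquad\kappa_i(0)=1,\qquad\ell_i=k\ \text{ when }\ k!\le\kappa_i<(k+1)!,\quad k\ge1.\tag{18}
$$

**Theorem 3.** *Let $1<\sigma<2$, and let Assumption 1 hold with unknown constants. Under (1), (10), (13) and (18), every solution exists for all time and reaches consensus. Each gain changes finitely many times. Each follower has a positive minimum inter-event time, which may depend on the solution.*

*Proof.* We prove these assertions, together with $u_i\in L^1$, by induction on the depth. Let $U=\int_0^\infty\|u_p\|\,dt<\infty$. By (12) and part 1 of Lemma 2, the events of $i$ cannot accumulate while $\ell_i$ is constant. So each stage $\ell_i=k$ either lasts forever or ends after finitely many events.

Suppose that every stage ends. Let $T_k$ be the start of stage $k$, and let $A_k=Z_i(T_k)$, computed with $\ell=k$. Raising $\ell$ does not increase $Z_i$. For $k\ge\ell_*$, inequality (14) and its integral give

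$$
A_{k+1}\le\Gamma(A_k+U),\qquad(k+1)!-k!=\int_{T_k}^{T_{k+1}}r_i\,dt\le\frac{2\Gamma}{\varepsilon}(A_k+U).
$$

By the first inequality, $A_k$ grows at most exponentially. This contradicts the second.

Hence some stage lasts forever and $\kappa_i$ is bounded. Thus $\hat y_i\in L^1$, and (2) and (10) give $y_i,w_i,u_i\in L^1$. After the last gain change on the path to $i$, the proof of Theorem 2 applies and yields (7). This gives the inter-event bound and $\dot y_i\in L^1$. By (11), also $\ddot y_i\in L^1$. An integrable function with an integrable derivative tends to zero, so $y_i\to0$ and $\dot y_i\to0$. ∎

It remains to exclude all other thresholds. By a *controller* we mean any deterministic rule that computes a measurable input $u_i(t)$ from $t$ and the pairs $(t_k^i,\hat y_i(t_k^i))$ with $t_k^i\le t$. We require local boundedness: on each bounded time interval, the input is bounded uniformly over all histories whose samples lie in a given bounded set. Protocol (10) with $w_i(0)=0$ is an example.

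**Theorem 4.** *Consider a follower whose parent is the leader.*

1. *Let $0<\sigma\le1$ and $f=0$. If $n=1$, every controller produces Zeno behavior from a nonempty open set of initial states. For every $n$, protocol (10) with any constant gains produces Zeno behavior from some initial state.*
2. *Let $\sigma\ge2$, and let $n$ be arbitrary. For every controller and every initial state with $y_i(0)\ne0$, some $f$ satisfying Assumption 1 prevents consensus without Zeno behavior.*

*Consequently, $\sigma$ is admissible if and only if $1<\sigma<2$.*

*Proof.* Drop the index $i$. Part 1 is the zero-crossing obstruction of [5]. Let $n=1$, and let $U$ bound $|u|$ on $[0,1]$ for samples in $[-1,1]$. Take $0<y(0)<1$ and $\dot y(0)<-U-1$, and suppose that the solution is not Zeno. As long as $y\ge0$ and $t\le1$, the samples stay in $[0,1]$ and $\dot y<-1$. Hence $y$ reaches zero at some $t^*<1$.

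If $\sigma<1$, each level $(1-\sigma)^ky(0)$ produces an event before $t^*$. If $\sigma=1$, the sample at $t_1=t^*$ is zero, and $t_k=t^*$ for all $k\ge1$. Both cases are contradictions. For general $n$, protocol (10) with $w(0)=0$ keeps collinear initial data on their line, and the same argument applies.

For part 2, we construct $f=a(t)x$ with $a(t)\in\{0,\rho\}$ so that infinitely many events occur. Suppose that $a$ has been chosen up to $t_k$. By (2), $y(t_k)\ne0$. Let $u^\circ$ be the input that the controller applies from then on if it receives no further sample.

Consider two solutions of $\ddot y=ay+u^\circ$ starting from the state at $t_k$. The first, $y^1$, has $a=\rho$. The second, $y^2$, has $a=0$ on $[t_k,t_k+h]$ and $a=\rho$ afterwards. Put $\Delta=y(t_k)^T(y^1-y^2)$, so that $\Delta(t_k)=\dot\Delta(t_k)=0$. For small $h$,

$$
\ddot\Delta=\rho\,y(t_k)^Ty^1>0\ \text{ on }[t_k,t_k+h],\qquad\ddot\Delta=\rho\Delta\ \text{ afterwards}.
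$$

Thus $\Delta\to\infty$. One of the two solutions is therefore unbounded and produces an event. Use its coefficient $a$ until that event, and repeat. If the events accumulate, set $a=0$ after their limit.

By (2), $\|y(t_k)\|\ge\|y(0)\|$ for all $k$. So the solution is either Zeno or fails to reach consensus. The last assertion follows from parts 1 and 2 and Theorem 1. ∎

**Remark 4.** Theorem 2 fails if a follower samples the sum of two relative positions. Let $n=1$ and $1<\sigma<2$, and fix any gains. Take

$$
f=b(t)\max\{0,1-|x-2|\},
$$

which satisfies Assumption 1 if $|b|\le\rho$. Let $x_0\equiv0$. Start follower 1, a child of the leader, at $(x_1,v_1,w_1)=(4,0,-4)$. For a short time its motion is independent of $b$, and $u_1(t)=O(t)$.

Let follower 2 apply (1) and (10) to $q=(x_2-x_0)+(x_2-x_1)$, with $w_2(0)=0$. Choose $\omega>0$ with $e^{-3\pi/\omega}>\sigma-1$, and prescribe

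$$
q(t)=(T-t)^3\cos\big(\omega\ln(1-t/T)\big),\qquad0\le t<T.
$$

This determines $u_2=O(T^3)$. The function $x_2=(q+x_1)/2$ then solves (8) with

$$
b=\frac{(\ddot q+u_1)/2-u_2}{1-|x_2-2|}=O(T),
$$

which is allowed for small $T$. If $T-t'=e^{-\pi/\omega}(T-t)$, then $q(t')=-e^{-3\pi/\omega}q(t)$. Every sample before $T$ is therefore followed by another before $T$, and follower 2 is Zeno.

## 4. Numerical results

We take the pendulum of [1], $f=-2.45\sin x-0.1v$. The numbers below come from direct estimates, not from simulation.

**Example 1.** Consider the original closed loop of [1] with one follower and the parameters used there, including $k_1=2$. With $\hat q=2(x_1(t_k)-x_0)$, it reads

$$
u_1=-c_1\hat q-w_1,\qquad\dot w_1=-35w_1-30c_1\hat q,\qquad\dot c_1=\Big[29(x_1-x_0)+13.67\cdot\tfrac{899}{30}\,w_1\Big]\hat q.
$$

Start from $(x_0,v_0)=(0,1)$, $(x_1,v_1)=(0.01,0.5)$, $w_1=0$ and $c_1=1$. Suppose that the solution is not Zeno.

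As long as $t\le0.03$, $|c_1|\le2$, and both velocities are within $0.05$ of their initial values, both positions lie in $[0,0.032]$. It follows that $|\hat q|\le0.06$, $|w_1|\le0.11$ and $|\dot c_1|<3$, and that both accelerations are below $0.5$ in absolute value. The assumed bounds therefore persist on $[0,0.03]$.

Hence $v_1>0$ and $v_0-v_1\ge0.4$, so the leader catches the follower by $t=0.025$. Proposition 1 gives a contradiction. This solution is thus Zeno for every initial threshold $d_1(0)$, and Theorem 2 of the arXiv version of [1] does not hold as stated.

**Example 2.** Now use rule (1) with $\sigma=3/2$ on any spanning tree. With the filter constants $\beta_i=30$ and $\gamma_i=35$ of [1], Theorem 2 already gives a uniform inter-event time after any $T>0$. It makes no claim about convergence for these gains.

Theorem 1 guarantees exponential consensus with $\varepsilon=1/800$ and $\ell\ge64000$. These constants were chosen to keep the proof short and have not been optimized. The adaptive law (18) starts from $\ell_i=1$ and does not use the bound on $\ell$.

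## 5. Conclusion

For second-order agents with an unknown Lipschitz force, each monitoring its position relative to one parent, the static rule (1) and the filter protocol (10) can guarantee consensus without Zeno behavior exactly when $1<\sigma<2$. A threshold above one lets the sample step across the origin, and a threshold below two lets it shrink. The gains need no spectral information and can be adapted when the Lipschitz constants are unknown. With constant gains, the inter-event bound after any positive time is uniform in the initial state. Our bound depends on the depth of the follower, and we have not determined whether this dependence can be removed.
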